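# How Nearly Optimal Is Nearly Optimal Subdata?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subdata of size $n$ can be selected from $N$ data points by computing an optimal bounded approximate design and keeping the $n$ points with the largest weights. The design and its rounding give a lower and an upper bound for the efficiency of any subdata, while the true efficiency depends on the solution of an NP-hard problem. We determine where the true efficiency lies between these bounds when the data are a random sample. For a fixed sampling fraction and a general smooth criterion, both distances are of order $n^{-2}$, and we obtain their joint limit law. The rounded design is then exactly optimal with a positive limiting probability. For $D$-optimality with light-tailed elliptical features and $n/N\to0$, this probability tends to zero and the true efficiency moves to the lower bound. We find the exact rate at which this happens, with a constant that comes from the Hardy–Ramanujan formula for partitions, and the number of points that rounding selects wrongly.

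## 1 Introduction

When a dataset is too large to analyze or too costly to label, one works with $n$ of its $N$ points. Information-based methods (Wang et al., 2019) choose these points to optimize a function of the Fisher information. Yang et al. (2026) compute an optimal approximate design $\xi^*$ with weights at most $1/n$, and select the set $S^*$ of the $n$ points with the largest weights. The optimal subdata $S_{\rm opt}$ is no better than $\xi^*$ and no worse than $S^*$, so this also brackets the efficiency of any other subdata. In their main $D$-optimality simulation, the ratio of the two bounds is 99.999%.

This raises three questions:

1. How far apart are the two bounds for typical data?
2. How often is $S^*$ exactly optimal?
3. When $N$ is much larger than $n$, which bound is the accurate one, and how accurate is it?

Several lines of work are related. For arbitrary data and $p$ parameters, there are rounding methods with $D$- or $A$-efficiency $1-O(p/n)$ (Singh and Xie, 2020; Nikolov et al., 2022; Lau and Zhou, 2022). For a fixed optimal approximate design and a smooth criterion, rounding loses $O(n^{-2})$ (Pukelsheim and Rieder, 1992). For random data, Pronzato and Wang (2021) and Glemser and Schwabe (2023) study the limiting information matrix, which does not distinguish $\xi^*$, $S^*$ and $S_{\rm opt}$.

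The closest work on the third question concerns random integer *linear* programs. Their integrality gap is $O(\log^2N/N)$ (Lueker, 1982; Dyer and Frieze, 1989; Borst et al., 2023). We borrow from these papers the idea of repairing a rounded solution by changing variables with small reduced cost. Their bounds do not identify a leading constant. To our knowledge, neither a limit law nor a sharp asymptotic formula was known for the gap between $S_{\rm opt}$ and $\xi^*$. We obtain both.

Section 2 gives background. Section 3 answers the three questions, and Section 4 compares the formulas with the simulation of Yang et al. (2026). Section 5 is a brief discussion. Proofs are in the Appendix.

## 2 Preliminaries

Let $a_i\in\mathbb R^d$ be affine coordinates for the information matrix of the $i$th data point, and regard the criterion as a convex function $\Phi:\mathbb R^d\to(-\infty,\infty]$. We multiply all design weights by $n$. Then $\xi^*$ minimizes $\Phi(m(z))$, where
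$$m(z)=\frac1n\sum_{i=1}^Nz_ia_i,\qquad 0\le z_i\le1,\qquad \sum_{i=1}^Nz_i=n .$$
Subdata correspond to $z\in\{0,1\}^N$.

Efficiencies use a homogeneous version $\Phi^+$ of the criterion. For $A$-optimality, $\Phi^+=\Phi$. For $D$-optimality with $p_1$ parameters, $\Phi=-\log\det$ and $\Phi^+=e^{\Phi/p_1}$. The bounds of Yang et al. (2026) are
$$\frac{\Phi^+(\xi^*)}{\Phi^+(S)}\le {\rm Eff}(S)=\frac{\Phi^+(S_{\rm opt})}{\Phi^+(S)}\le\frac{\Phi^+(S^*)}{\Phi^+(S)}. \tag{1}$$
The ratios of these three numbers do not depend on $S$. They are governed by the *width* and the *gap*,
$$W_N=\Phi(S^*)-\Phi(\xi^*),\qquad G_N=\Phi(S_{\rm opt})-\Phi(\xi^*).$$
The lower bound is exact when $G_N=0$. The upper bound is exact when $G_N=W_N$, that is, when $S^*$ is optimal.

We use a strict form of the equivalence theorem (Sahm and Schwabe, 2001; Yang et al., 2026). Let $z$ be feasible, let $\Phi$ be $C^2$ near $m=m(z)$, and put $g=-\nabla\Phi(m)$. For a threshold $s$, write $u_i=n(g^Ta_i-s)$. We call $z$ a *regular solution* if there are $s$ and a set $J$ of $k+1$ *boundary points* $b_0,\dots,b_k$ among the data such that:

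- (i) on $J$, $u_i=0$ and $0<z_i<1$, except that $z_i=1$ when $k=0$;
- (ii) off $J$, either $u_i>0$ and $z_i=1$, or $u_i<0$ and $z_i=0$;
- (iii) $\Gamma^T\nabla^2\Phi(m)\Gamma$ is positive definite, where $\Gamma=(b_1-b_0,\dots,b_k-b_0)$.

Condition (iii) is vacuous for $k=0$, and empty determinants equal 1.

**Lemma 1.** *A regular solution is the unique optimal bounded design, and it determines $J$ and $s$. For every feasible $z'$, with $m'=m(z')$,*
$$n^2\{\Phi(m')-\Phi(m)\}=n^2\{\Phi(m')-\Phi(m)+g^T(m'-m)\}+\sum_i|z_i'-z_i|\,|u_i| , \tag{2}$$
*and both terms on the right are nonnegative.*

The first term in (2) penalizes imbalance relative to $\xi^*$. The second charges $|u_i|$ for overruling $\xi^*$ at point $i$. The set $S^*$ pays only the first, while $S_{\rm opt}$ trades one against the other.

## 3 The position of the true efficiency

From now on the data points are i.i.d. and the model is fixed. Convergence and continuity of measures on $\mathbb R^d$ refer to integrals of continuous functions of at most quadratic growth.

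### 3.1 A fixed sampling fraction

Let $P$ be the law of $a_i$, and let $n=\lfloor\alpha N\rfloor$ with $0<\alpha<1$.

**Assumption 1.**

- (a) $P$ has finite second moments. There are $m_0$ and $s_0$ such that $\Phi$ is $C^2$ near $m_0$ and, with $g_0=-\nabla\Phi(m_0)$, we have $P(g_0^Ta>s_0)=\alpha$ and $E(a\mid g_0^Ta>s_0)=m_0$.
- (b) For $(m,s)$ near $(m_0,s_0)$ and $g=-\nabla\Phi(m)$, there are finite measures $\sigma_{m,s}$ on $\{g^Ta=s\}$, continuous in $(m,s)$, such that $\int_{s_1}^{s_2}\sigma_{m,s}\,ds$ is the restriction of $P/\alpha$ to $\{s_1<g^Ta\le s_2\}$. Moreover, $\sigma=\sigma_{m_0,s_0}\ne0$.
- (c) Some convolution power of the restriction of $P$ to $\{g_0^Ta>s_0\}$ has a nonzero absolutely continuous component.

**Remark 1.** Part (a) is the equivalence theorem for the population (Pronzato and Wang, 2021, Section 2.2). The assumption holds, for example, for $D$- and $A$-optimality in a first-order linear model whose features have a positive continuous density and finite fourth moments. The level sets of $g^Ta$ are then ellipsoids, so (b) follows from polar coordinates. Part (c) holds because $(x_1,\dots,x_j)\mapsto\sum_i(x_i,x_ix_i^T)$ is a submersion almost everywhere for large $j$. The Hessian of $\Phi$ may be singular, as it is for subsets of parameters.

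Write $|\sigma|$ for the mass of $\sigma$, and define
$$H=\nabla^2\Phi(m_0),\quad \mu=\frac1{|\sigma|}\int a\,d\sigma,\quad C=\int(a-\mu)(a-\mu)^Td\sigma,\quad K=H^{1/2}CH^{1/2}.$$
Let $\kappa_l$ be the positive eigenvalues of $K$, with orthonormal eigenvectors $e_l$. The functions $\psi_0=|\sigma|^{-1/2}$ and $\psi_l(a)=\kappa_l^{-1/2}e_l^TH^{1/2}(a-\mu)$ are orthonormal in $L^2(\sigma)$. The limit law is built in three steps, each using fresh randomness.

1. Include each $l\ge1$ in a set $T$ independently with probability $\kappa_l/(1+\kappa_l)$, and put $k=|T|$. Draw $b_0,\dots,b_k$ with density $\det[\psi_l(b_j)]^2/(k+1)!$ relative to $\sigma^{\otimes(k+1)}$, where $l$ runs over $\{0\}\cup T$.
2. Draw $z_1,\dots,z_k$ independently and uniformly from $(0,1)$. Choose $z_0\in(0,1]$ so that $\ell=\sum_{j=0}^kz_j$ is an integer.
3. Draw a Poisson process $\Pi$ of points $(u,a)$ with intensity $du\,\sigma(da)$.

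Step 1 is the standard construction of a determinantal point process (Hough et al., 2006). For $\delta\in\{0,1\}^{k+1}$ and a finite $F\subset\Pi$ with $\sum_j\delta_j-\ell=\sum_F{\rm sign}(u)$, let
$$\mathcal E(\delta,F)=\frac12\Big\|\sum_j(\delta_j-z_j)b_j-\sum_{(u,a)\in F}{\rm sign}(u)\,a\Big\|_H^2+\sum_{(u,a)\in F}|u|,$$
where $\|x\|_H^2=x^THx$. Let $\delta^*$ indicate the $\ell$ largest $z_j$, and put $W=\mathcal E(\delta^*,\emptyset)$ and $G=\min\mathcal E$. Only the finitely many points with $|u|\le W$ matter for this minimum.

**Theorem 1.** *Under Assumption 1, $n^2(W_N,G_N)$ converges in distribution to $(W,G)$. Moreover:*

- *(a) $P(G_N=0)\to1/\det(I+K)$.*
- *(b) $P(S^*\text{ is optimal})\to P(G=W)\ge1/\det(I+K)$. This limit is less than 1 if $K\ne0$ and $\sigma$ has connected support.*
- *(c) With $\bar b$ the average of the $b_j$,*
$$E(W\mid k,b_0,\dots,b_k)=\frac{k+3}{24(k+1)}\sum_{j=0}^k\|b_j-\bar b\|_H^2 .$$

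### 3.2 Elliptical features

Consider now $D$-optimality for a first-order linear model with an intercept and $p\ge2$ elliptically distributed features. By affine invariance we may take $x=\sqrt R\,\omega$, where $\omega$ is uniform on the unit sphere and $R$ is independent of $\omega$ with density $f$. Define $r=r_N$ by $P(R>r)=n/N$, and put
$$\eta_N=\frac{P(R>r)}{rf(r)},\qquad \gamma_N=\frac{E(R\mid R>r)}{r},\qquad f_N(t)=\frac{f(r(1+\eta_Nt))}{f(r)} .$$
Thus $\eta_N$ is the relative thickness of the shell that holds the selected points.

**Assumption 2.** We have $n\to\infty$, $n/N\to\alpha\in[0,1)$ and $\eta_N\to\eta\in[0,\infty)$. The $f_N$ are uniformly Lipschitz on a fixed neighborhood of 0, and they converge in $L^1((0,\infty),(1+t^2)dt)$.

It follows that $\gamma_N$ has a limit $\gamma$, with $\gamma=1$ if $\eta=0$. For $\alpha>0$, it suffices that $ER^2<\infty$ and that $f$ is positive and Lipschitz near the limiting quantile. For $\alpha=0$, direct calculation verifies the assumption in the following cases:

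- normal features, with $\eta_N\sim1/\log(N/n)$;
- features uniform in an ellipsoid, with $\eta_N\sim2n/(pN)$;
- $t$ features with $\nu>4$ degrees of freedom, with $\eta=2/\nu$ and $\gamma=\nu/(\nu-2)$.

The vector $h(\omega)=(\omega,\omega\omega^T-I/p)$ lies in a space of dimension
$$q=p(p+3)/2-1 .$$
On this space let $\|(y,Y)\|_H^2=(2p/\gamma)|y|^2+(p/\gamma)^2\,{\rm tr}\,Y^2$. Then $\|h(\omega)\|_H^2$ equals the constant $c_H=2p/\gamma+p(p-1)/\gamma^2$.

**Theorem 2.** *Under Assumption 2, $n^2W_N$ converges in distribution to the variable $W$ built from Steps 1 and 2 with $b_j=h(\omega_j)$. The $\psi_l$, $l\geq1$, are the spherical harmonics of degrees one and two, included with the respective probabilities*
$$\lambda_1=\frac{2}{2+p\eta},\qquad \lambda_2=\frac{2}{2+(p+2)\gamma\eta}.$$
*In particular, $Ek=p\lambda_1+(q-p)\lambda_2$ and*
$$\frac{c_H}{24}\,Ek\le EW\le\frac{c_H}{24}\,(Ek+3). \tag{3}$$
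*If $\eta>0$, all conclusions of Theorem 1 hold, with $\sigma$ equal to $\gamma/(p\eta)$ times the law of $h(\omega)$. In that case $P(G_N=0)\to(1-\lambda_1)^p(1-\lambda_2)^{q-p}$.*

For $t$ features with $\nu>4$, therefore, $S^*$ is exactly optimal with a limiting probability strictly between 0 and 1, however fast $N/n$ grows.

### 3.3 A vanishing sampling fraction with light tails

When $\eta=0$, exchanges near the threshold become cheap, and optimal subdata uses many of them to cancel the rounding error.

**Theorem 3.** *Suppose that Assumption 2 holds with $\eta=0$ and $\log(1/\eta_N)=o(n^{1/4})$. Then*
$$G_N=(1+o_P(1))\,\frac{3pq^2}{8\pi^2}\,\frac{\eta_N\log^2\eta_N}{n^2},\qquad |S^*\setminus S_{\rm opt}|=(1+o_P(1))\,\frac{3q\log2}{2\pi^2}\,\log\frac1{\eta_N}.$$
*Consequently, $G_N/W_N\to0$ in probability, $P(S^*\text{ is optimal})\to0$, and $n^2\{1-{\rm Eff}(S^*)\}$ converges in distribution to $W/(p+1)$.*

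In this regime the lower bound in (1) is the accurate one. Almost all of the width is a real loss of $S^*$. For features uniform in an ellipsoid, for example,
$$G_N=(1+o_P(1))\,\frac{3q^2}{4\pi^2}\,\frac{\log^2(N/n)}{nN},$$
while $W_N$ remains of order $n^{-2}$.

**Remark 2.** The constant has a simple source. Rank the points on each side of the threshold by their distance from it. An exchange consists of two sets of ranks of equal size, and such a pair encodes an integer partition. There are about $\exp(\pi\sqrt{2t/3})$ exchanges of total rank $t$. About $\eta_N^{-q/2}$ of them are needed to cancel a $q$-dimensional error to accuracy $\sqrt{\eta_N}$. Each unit of rank costs about $p\eta_N/n^2$.

## 4 Numerical values and comparisons

For normal features and $\alpha>0$, let $\bar F_j$ be the probability that a $\chi^2_j$ variable exceeds the upper $\alpha$ quantile $r$ of $\chi^2_p$. The chi-square recursion gives
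$$1-\lambda_1=\bar F_p/\bar F_{p+2},\qquad 1-\lambda_2=\bar F_{p+2}/\bar F_{p+4},\qquad \gamma=p\bar F_{p+2}/(r\alpha).$$
By Theorem 2, $n^2\{1-\Phi^+(\xi^*)/\Phi^+(S^*)\}$ converges in distribution to $W/(p+1)$. Table 1 evaluates (3). No simulations were run.

**Table 1.** Limiting values for $D$-optimality with $p=10$ normal features.

| $\alpha$ | $\lambda_1$ | $\lambda_2$ | Mean number of boundary points | Bounds on $EW/(p+1)$ |
|---|---|---|---|---|
| 0.1 | 0.479 | 0.389 | 26.8 | 7.7 to 8.7 |
| 0.01 | 0.615 | 0.543 | 36.5 | 12.0 to 13.1 |
| 0.001 | 0.689 | 0.630 | 41.9 | 14.6 to 15.7 |
| 0 | 1 | 1 | 65 | 26.6 to 28.0 |

Scenario (i) of Yang et al. (2026) has $p=10$, $N=100000$ and $n\approx1000$. The second row predicts a ratio of about $1-1.25\times10^{-5}$ between the bounds, in agreement with the reported 99.999%.

With few features, the lower bound can be exact with appreciable probability. For two normal features, the limit of $P(G_N=0)$ is $(1-\log\alpha+\frac12\log^2\alpha)^{-2}$. This is 0.27 at $\alpha=0.5$ and 0.028 at $\alpha=0.1$.

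## 5 Discussion

The width of the efficiency interval is of order $n^{-2}$ in every regime considered here, but its meaning changes. At a fixed sampling fraction, or with $t$ features, a random part of it is slack in the lower bound. With light tails and a vanishing fraction, nearly all of it could be recovered by exchanging a logarithmic number of points.

The results have limitations. First, they concern the exact design $\xi^*$, so an algorithm must be run accurately enough to identify its $n$ largest weights. Second, the dimension is fixed and no rates are given for the distributional limits. For normal features $\eta_N$ decreases very slowly, so the fixed-fraction results are the relevant ones at practical sample sizes. Third, Theorem 3 is proved only for $D$-optimality with elliptical features.

## A Technical appendices

### A.1 Proof of Lemma 1

Since $\sum_i(z_i'-z_i)=0$, we have $-n^2g^T(m'-m)=-\sum_i(z_i'-z_i)u_i$. By (i) and (ii), each $(z_i'-z_i)u_i$ is nonpositive. This gives (2), whose first term is nonnegative by convexity.

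If both terms vanish, then $z'=z$ off $J$ and $\Phi$ is affine between $m$ and $m'$. Condition (iii) then forces $z'=z$. Finally, $J$ is the set of fractional points or, if there are none, the selected point with the smallest $g^Ta_i$. ∎

### A.2 The data near the threshold

We derive the law of the optimal design by summing over its possible boundary points. This follows the derivation of the density of regression quantiles by Koenker and Bassett (1978). Knight's (2008) limit law for the covariates in a basic solution is the closest precedent for (5) below.

To cover all three theorems, we use a triangular array. Let the $a_i$ have law $(n/N)\nu_N$ with finite second moments, where $n\to\infty$ and $n/N\to\alpha<1$. Let $\Phi_N$ be convex, let $m_N\to m_0$, and let $L_N\to L$ be matrices with $\det L_N>0$. Suppose that $\Phi_N(m_N+L_Ny)$ is $C^2$ for $y$ in a fixed neighborhood of 0. Write $-g_N(y)$ and $H_N(y)$ for the gradient and Hessian of $\Phi_N$ at $m_N+L_Ny$. Limits in the following conditions are along every sequence $(y_N,s_N)\to(0,s_0)$.

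- **(C1)** $g_N(0)=g_0$ and $H_N(y_N)L_N\to B$. The restriction of $\nu_N$ to $\{g_N(y_N)^Ta>s_N\}$ converges to a fixed probability measure with covariance $V$. The restriction to $\{g_0^Ta>s_0\}$ has mass $1+o(n^{-1/2})$ and first moment $m_N+o(n^{-1/2})$.
- **(C2)** For $(y,s)$ in a fixed neighborhood of $(0,s_0)$, the measure $\nu_N$ disintegrates as in Assumption 1(b) into measures $\sigma^N_{y,s}$ on $\{g_N(y)^Ta=s\}$, continuous in $(y,s)$. Moreover, $\sigma^N_{y_N,s_N}\to\sigma\neq0$. With $\mu$ and $C$ defined from $\sigma$ as before, $L+CB$ is nonsingular.
- **(C3)** There are $c\in(0,1)$, an integer $j$, and probability measures $Q_N\le\nu_N/c$ on a fixed compact subset of $\{g_0^Ta>s_0\}$, such that $Q_N^{*j}$ dominates $c$ times Lebesgue measure on a fixed ball.

We first identify the limiting density. For any positive semidefinite $H$, we have $H^{1/2}(b-\mu)=\sum_l\sqrt{\kappa_l}\,\psi_l(b)e_l$ for $\sigma$-almost every $b$. The Cauchy–Binet formula gives
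$$\det(\Gamma^TH\Gamma)=|\sigma|\sum_{|T|=k}\Big(\prod_{l\in T}\kappa_l\Big)\det[\psi_l(b_j)]_{l\in\{0\}\cup T}^2 .$$
Each squared determinant integrates to $(k+1)!$ by orthonormality. Hence the law of $(k,b)$ in Step 1 has density
$$\frac{\det(\Gamma^TH\Gamma)}{(k+1)!\,|\sigma|\det(I+CH)}. \tag{4}$$

By taking a Schur complement,
$$\Delta_N(y,\Gamma):=\det L_N\,\det(\Gamma^TH_N(y)\Gamma)=\det\begin{pmatrix}L_N&-\Gamma\\ \Gamma^TH_N(y)L_N&0\end{pmatrix}.$$
This polynomial has degree at most two in each $b_j$. By (C1), it converges coefficientwise to a polynomial $\Delta(\Gamma)$ as $N\to\infty$ and $y\to0$. The densities (4) with $H=H_N(0)$ therefore converge to the *probability* density
$$\frac{\Delta(\Gamma)}{(k+1)!\,|\sigma|\det(L+CB)}. \tag{5}$$

Fix a sequence $1\le U_N=o(\sqrt n)$. The *window* is the set of $a$ with $n|g^Ta-s|\le U_N$. The *record* of a regular solution consists of:

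- $k$, $v=\sqrt nL_N^{-1}(m-m_N)$ and $\tau=\sqrt n(s-s_0)$;
- the boundary points $b$, in random order, and their weights $z$;
- the other data points in the window.

**Proposition 1.** *Under (C1)–(C3), a regular solution exists with probability tending to 1. The law of its record is within $o(1)$, in total variation, of a law with the following properties.*

- *(a) $(v,\tau)$ is tight, and $(k,b)$ converges in distribution to (5).*
- *(b) Given $(k,v,\tau,b)$, the weights $z_1,\dots,z_k$ are i.i.d. uniform. Independently, the window points form a Poisson process with intensity $n\nu_N$.*

The proof uses a formula of Kac–Rice type.

**Lemma 2.** *Fix $N$, $k$ and $\ell$. Let $b_0,\dots,b_k$ be independent with law $(n/N)\nu_N$, and let $X$ be independent of them with a bounded continuous density $f_X$. For weights $z_j$ as in (i) with sum $\ell$, put $m=(X+\sum_jz_jb_j)/n=m_N+L_Ny$. Consider the solutions $(z,s)$ of $g_N(y)^Tb_j=s$, $0\le j\le k$, that satisfy (iii) and have $(y,s)$ in the neighborhood in (C2). The mean measure of the corresponding points $(m,s,z,b)$ is*
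$$n^{d-k}\Big(\frac nN\Big)^{k+1}f_X\Big(nm-\sum_jz_jb_j\Big)\det(\Gamma^TH_N(y)\Gamma)\prod_j\sigma^N_{y,s}(db_j)\,dz_1\cdots dz_k\,ds\,dm .$$

*Proof.* Let $Y(z,s)=(g_N(y)^Tb_j-s)_{j=0}^k$. Subtracting the first coordinate from the others shows that $|\det Y'|=n^{-k}\det(\Gamma^TH_N(y)\Gamma)$.

The map $Y$ is injective where (iii) holds. Indeed, equal values of $Y$ give equal gradients of the convex function $z\mapsto\Phi_N(m)$. This function is then affine between the two points, so they coincide by (iii).

Let $\chi(m,s,z,b)$ be continuous with compact support in the open set described in the lemma. By a change of variables,
$$(2\epsilon)^{-k-1}\int\chi\,1\{|Y|_\infty\le\epsilon\}\,|\det Y'|\,dz\,ds$$
is bounded by $\sup|\chi|$. As $\epsilon\to0$, it tends to the value of $\chi$ at the solution, or to 0 if there is none. Take expectations, substitute $m$ for $X$, and disintegrate each $b_j$ by (C2). Dominated convergence gives the formula. ∎

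*Proof of Proposition 1.*

**Smoothing.** Mark each point independently with probability $cn/N$, in such a way that marked points have law $Q_N$. Their number $n_*$ tends to infinity in probability.

Given $n_*$, their sum is within $o(1)$ in total variation of the normal law with the same mean and covariance. To see this, use (C3). Except with exponentially small probability, the sum consists of $\lfloor c'n_*\rfloor$ independent uniform vectors on a ball plus an independent remainder, for some $c'>0$. After centering and scaling, the first part converges in total variation to a nondegenerate normal law, by the classical local limit theorem. The remainder converges weakly along subsequences. Convolution with a fixed density turns weak convergence into convergence in total variation, and the central limit theorem identifies the limit.

We may therefore replace the marked points by normal vectors with the mean and covariance of $Q_N$, fix their weights at 1, and count them as lying above the window. Lemma 1 applies to this modified problem, so it has at most one regular solution. The sums of the marked points in the two problems can be coupled to agree with probability $1-o(1)$. On that event, and for large $N$, a regular solution of the modified problem with bounded $(v,\tau)$ is one of the original problem, with the same record.

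**Expansion of the moments.** By (C2), the map $(y,s)\mapsto\int(1,a)1\{g_N(y)^Ta>s\}\,d\nu_N$ has differential
$$\int(1,a)\,(a^Tdg_N-ds)\,\sigma^N_{y,s}(da).$$
This follows by smoothing the indicator, differentiating and disintegrating; the derivatives converge locally uniformly.

Put $\zeta=-|\sigma|(\mu^TBv+\tau)$. By (C1), uniformly for bounded $(v,\tau)$, the part of $\nu_N$ above the window has mass $1+n^{-1/2}(\zeta+o(1))$. After normalization, it has mean
$$m_N+n^{-1/2}\{(\mu-m_0)\zeta-CBv+o(1)\} \tag{6}$$
and covariance $V+o(1)$. These moments are unchanged by the modification.

**A local limit theorem.** Consider the sum of $n_+=n+o(\sqrt n)$ draws from this normalized law in the modified problem. On the event that at least one draw is marked, the sum has a continuous density $f_+$.

By (C3), the covariance of $Q_N$ is bounded below by a positive multiple of $I$. Splitting according to whether at least $cn/2$ draws are marked gives
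$$|\hat f_+(\xi/\sqrt n)|\le e^{-c_1|\xi|^2}+e^{-c_1n}e^{-c_1|\xi|^2/n}$$
for some $c_1>0$. The integral of the last term tends to 0. Lindeberg's theorem and Fourier inversion now show that $f_+$, centered and scaled by $\sqrt n$, converges uniformly to the $N(0,V)$ density $\varphi_V$.

**The density of the record.** Choose $U_N'$ with $U_N/U_N'\to0$ and $U_N'=o(\sqrt n)$. Consider records with $(v,\tau,b)$ in a fixed compact set and with window points $a_1',\dots,a_j'$ satisfying $\sum_i(1+|a_i'|)\le U_N'$. If $j_+$ of these points lie above the threshold, then $n_+=n-\ell-j_+$ points must lie above the window and $n_-=N-k-1-j-n_+$ below it.

Let $\beta_+$, $\beta_-$ and $\beta_0=O(U_N/N)$ be the probabilities of falling above, below and inside the window. For each assignment of the indices, apply Lemma 2 conditionally on the marks and on the unmarked points outside $J$. The law of an unmarked point agrees with $(n/N)\nu_N$ near the threshold, once the probability of being unmarked is included. Then integrate out the points outside the window. On the event $n_*\ge1$, the law of the record is
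$$\frac{N!\,\beta_+^{n_+}\beta_-^{n_-}}{(k+1)!\,j!\,n_+!\,n_-!}\;n^{d-k}\Big(\frac nN\Big)^{k+1}f_+(x)\det(\Gamma^TH_N(y)\Gamma)\prod_{i=0}^k\sigma^N_{y,s}(db_i)\prod_{i=1}^j\frac nN\nu_N(da_i')\,dz\,ds\,dm .$$
Here $x=nm+o(\sqrt n)$ is $nm$ minus the contributions of the boundary and window points.

By (6) and the local limit theorem,
$$n^{d/2}f_+(x)\to\varphi_V\big((L+CB)v-(\mu-m_0)\zeta\big).$$
Since $j$ and $U_N$ are $o(\sqrt n)$, the de Moivre–Laplace theorem gives
$$\frac{N!\,\beta_+^{n_+}\beta_-^{n_-}}{n_+!\,n_-!}=(1+o(1))\,N^{k+1+j}e^{-N\beta_0}\,n^{-1/2}\varphi_{1-\alpha}(\zeta).$$
Also, $ds\,dm=n^{-(d+1)/2}\det L_N\,d\tau\,dv$. The law is therefore, uniformly, $1+o(1)$ times
$$\varphi_{1-\alpha}(\zeta)\,\varphi_V\big((L+CB)v-(\mu-m_0)\zeta\big)\,d\tau\,dv\;\frac{\Delta_N(y,\Gamma)}{(k+1)!}\prod_i\sigma^N_{y,s}(db_i)\;dz\;\frac{e^{-N\beta_0}}{j!}\prod_in\nu_N(da_i').$$

The last factor is the Poisson law in (b). Under it, the restriction on the window points holds with probability $1-o(1)$, by Markov's inequality. As $\ell$ varies, $(z_1,\dots,z_k)$ ranges over $(0,1)^k$ up to a null set. The two normal factors integrate to $1/\{|\sigma|\det(L+CB)\}$.

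By (5), the limiting mass is thus arbitrarily close to 1 when the compact set is large. There is at most one record, so the total mass is at most 1. Letting the compact set grow slowly proves all the claims. ∎

### A.3 Proof of Theorem 1

Take $\nu_N=(N/n)P$, $\Phi_N=\Phi$, $m_N=m_0$, $L_N=I$ and $B=H$. Conditions (C1) and (C2) follow from Assumption 1(a,b) and dominated convergence. Assumption 1(c) remains true on a large compact subset of the half-space. The convolution of two bounded densities is continuous, so doubling the convolution power gives (C3).

Apply Proposition 1 with $U_N\to\infty$. In the coordinates $(u,a)$, the window intensity is $\sigma^N_{y,s+u/n}(da)\,du$, which converges to $\sigma(da)\,du$. By Skorokhod's representation, we may assume that $m\to m_0$, that $(k,b,z)$ converges, and that the window points converge one by one on bounded ranges of $u$.

By (2) and Taylor's theorem, the value of $n^2\{\Phi(S)-\Phi(\xi^*)\}$ for the subdata $S$ corresponding to a fixed $(\delta,F)$ tends to $\mathcal E(\delta,F)$. In particular, $n^2W_N\to W$. By (2), subdata that changes a point with $|u_i|>W+1$ is eventually worse than $S^*$. Only finitely many candidates remain, so $n^2G_N\to G$.

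**Part (a).** By uniqueness in Lemma 1, $G_N=0$ exactly when $k=0$. This has limiting probability $\prod_l(1+\kappa_l)^{-1}$.

**Part (b).** Almost surely, no other candidate ties with $(\delta^*,\emptyset)$. For $F\neq\emptyset$, this holds because the $|u|$ are continuously distributed and independent of the other variables. For $\delta\ne\delta'$, the difference $\mathcal E(\delta,\emptyset)-\mathcal E(\delta',\emptyset)$ is a nonconstant affine function of $z$, because $\Gamma^TH\Gamma$ is nonsingular by (4). Hence $P(G_N=W_N)\to P(G=W)\ge P(k=0)$.

Now let $K\ne0$ and let $\sigma$ have connected support. The differences of support points generate a connected subgroup of $\mathbb R^d$, whose closure is therefore their linear span. The rounding error $\sum_j(\delta_j^*-z_j)b_j$ lies in this span, so finitely many such differences cancel it to any desired accuracy. With positive probability, $\Pi$ contains nearby points with the required signs and arbitrarily small $|u|$. Since $W>0$ when $k\ge1$, we obtain $P(G<W)>0$.

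**Part (c).** The vector $\varepsilon=\delta^*-z$ lies in
$$\Big\{\varepsilon:\ \sum_j\varepsilon_j=0,\ \ \max_j\varepsilon_j-\min_j\varepsilon_j\le1\Big\}.$$
This is the Voronoi cell of the lattice of integer vectors with sum zero. Since $\varepsilon$ is uniform modulo the lattice, it is uniform on the cell. The same law arises for largest-remainder apportionment (Janson, 2014).

Its second moment is known (Conway and Sloane, 1982). Indeed, $\varepsilon$ has the law of a random permutation of $(0,U_1,\dots,U_k)$ minus its average, with the $U_j$ independent and uniform on $(0,1)$. Thus $E|\varepsilon|^2=k(k+3)/\{12(k+1)\}$. Exchangeability gives
$$E\varepsilon\varepsilon^T=\frac{k+3}{12(k+1)}\Big(I-\frac{\mathbf 1\mathbf 1^T}{k+1}\Big).$$
Given $k$, the vector $\varepsilon$ is independent of $b$, and (c) follows. ∎

### A.4 Proof of Theorem 2

Write $x/\sqrt r=\rho\,\omega$ with $\rho^2=1+\eta_Nt$, and use the coordinates
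$$a=\big(t,\ \rho\,\omega,\ \rho^2(\omega\omega^T-I/p)\big).$$
Under $\nu_N$, the pair $(t,\omega)$ has measure $f_N(t)\,dt\,d\omega$, where $d\omega$ is the uniform probability. Up to an additive constant, the criterion at a mean vector $(t,y,Y)$ is $\Phi=\Psi(1+\eta_Nt,y,Y)$, where
$$\Psi(w,y,Y)=-\log\det(wI/p+Y-yy^T).$$
Take
$$c_N=p\eta_N/\gamma_N,\qquad \Phi_N=\Phi/c_N,\qquad m_N=\Big(\int_0^\infty tf_N\,dt,\,0,\,0\Big),\qquad L_N={\rm diag}(1,\eta_NI,\eta_NI).$$
Then $g_0=(1,0,0)$ and $s_0=0$. The Hessian of $\Psi$ at $(\gamma,0,0)$ is ${\rm diag}(p/\gamma^2,(2p/\gamma)I,(p/\gamma)^2I)$. For a local parameter $y\in\mathbb R^d$ tending to 0,
$$H_N(y)L_N=\frac{\gamma_N}p\,{\rm diag}(\eta_N,I,I)\,\nabla^2\Psi\big((\gamma_N,0,0)+\eta_Ny\big)\to B={\rm diag}\Big(\frac\eta\gamma,\,2I,\,\frac p\gamma I\Big).$$

We have $|g^Ta-t|=O(|g-g_0|(1+|t|))$. For $(g,s)$ near $(g_0,0)$, the equation $g^Ta=s$ therefore forces $t=O(|g-g_0|+|s|)$. In that range $\partial_t(g^Ta)=1+O(|g-g_0|)$, so there is exactly one root for each $\omega$. Thus $\sigma^N_{y,s}$ is the image of
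$$\frac{f_N(t)}{\partial_t(g^Ta)}\,d\omega=\{1+O(|g-g_0|+|s|)\}\,d\omega . \tag{7}$$

Its limit is the law of $(0,h(\omega))$, for which $C={\rm diag}(0,\frac1pI,\frac2{p(p+2)}I)$. Hence
$$L+CB={\rm diag}\Big(1,\ \big(\eta+\tfrac2p\big)I,\ \big(\eta+\tfrac2{(p+2)\gamma}\big)I\Big)$$
is nonsingular. Together with Assumption 2, this proves (C1) and (C2).

For (C3), let $Q_N$ correspond to $t$ uniform on $[\epsilon,2\epsilon]$, with $\epsilon$ so small that $f_N\ge1/2$ there. For the limiting value $\eta$, no nonzero linear function of $a$ is constant on the connected set of these $(t,\omega)$. The tangent spaces therefore span $\mathbb R^d$, and the sum of $d$ copies of $a$ is a submersion at some point. The inverse function theorem, with $\eta_N$ as a parameter, gives (C3) for large $N$.

The positive eigenvalues of $CH_N(0)$ are $2/(p\eta_N)$ and $2/\{(p+2)\gamma_N\eta_N\}$. The corresponding functions $\psi_l$ are the harmonics of degrees one and two. Thus (5) is the law stated in the theorem.

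The limit of $n^2W_N$ follows from Proposition 1 and Taylor's theorem. If $\eta>0$, the proof of Theorem 1 applies to $\Phi_N$. Multiplying by $c_N$ changes the Poisson intensity by the factor $\gamma/(p\eta)$.

It remains to prove (3). We have
$$\sum_j\|b_j-\bar b\|_H^2=(k+1)c_H-\frac1{k+1}\Big\|\sum_jb_j\Big\|_H^2,$$
so Theorem 1(c) gives the upper bound.

For the lower bound, condition on $T$. The points then form a determinantal process with a projection kernel $\mathcal P$ of rank $k+1$. A sum $\sum_j\chi(\omega_j)$ has variance ${\rm tr}(\mathcal P\chi^2)-{\rm tr}\{(\mathcal P\chi\mathcal P)^2\}\le{\rm tr}(\mathcal P\chi^2)$. Hence $\sum_jb_j$ has total variance at most $(k+1)c_H$.

Its mean is $\sum_{l\in T}\beta_l$, where $\beta_l=\int h\psi_l^2\,d\omega$ and the $\psi_l$ are normalized in $L^2(d\omega)$. We have $\|\beta_l\|_H^2\le c_H$. Within each degree, $\sum_l\psi_l^2$ is constant, so $\sum_l\beta_l=0$. Given its number of elements in each degree, $T$ consists of two independent simple random samples. Therefore $E(\|\sum_{l\in T}\beta_l\|_H^2\mid k)\le kc_H$.

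It follows that $E(\|\sum_jb_j\|_H^2\mid k)\le(2k+1)c_H$, and so
$$E(W\mid k)\ge\frac{k^2(k+3)}{24(k+1)^2}\,c_H\ge\frac{kc_H}{24}.\qquad∎$$

### A.5 Proof of Theorem 3

We first show that cheap exchanges can reach any bounded target. For a finite set $F$ of points $(u,\omega)$, write
$${\rm cost}(F)=\sum_F|u|,\qquad s_F=\sum_F{\rm sign}(u)\,h(\omega).$$
Call $F$ *balanced* if it has equally many points of each sign.

**Lemma 3.** *Consider a Poisson process with intensity $du\,d\omega$. Fix $\epsilon>0$, let $\varrho\to0$, and put $\Lambda=q\log(1/\varrho)$. Uniformly for $y$ in a bounded set, with probability tending to 1 there is a balanced $F$ with*
$$|s_F-y|\le\varrho,\qquad {\rm cost}(F)\le(1+\epsilon)^3\,\frac{3\Lambda^2}{2\pi^2}.$$

*Proof.* The image of $h$ is a compact connected real-analytic submanifold of $\mathbb R^q$ that lies in no affine hyperplane. Smooth measures on such a manifold have Fourier transform $O(|\xi|^{-\theta})$ for some $\theta>0$ (Stein, 1993, Chapter VIII, Section 3.2). Hence there is $j_0$ such that all sums of at least $j_0$ independent terms $\pm h(\omega)$ have continuous densities with a common bound.

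On each side of 0, rank the points by $|u|$. Reserve the first $\lfloor\Lambda^{0.95}\rfloor$ on each side. Their total cost is $o_P(\Lambda^2)$. Number the remaining points $1,2,\dots$ on each side.

**Many cheap exchanges.** Let $t=\lceil(1+\epsilon)3\Lambda^2/(2\pi^2)\rceil$. In Frobenius coordinates, the partitions of $t$ correspond to the pairs $(F_+,F_-)$ of sets of positive integers with
$$|F_+|=|F_-|,\qquad \sum_{j\in F_+}(j-\tfrac12)+\sum_{j\in F_-}(j-\tfrac12)=t .$$
These pairs give balanced sets of at most $2\sqrt t$ unreserved points, with labels at most $t$. By the law of large numbers, all of them have cost at most $(1+\epsilon+o_P(1))t$.

Their number is $\exp\{(1+o(1))\pi\sqrt{2t/3}\}$ (Hardy and Ramanujan, 1918), which exceeds $e^\Lambda$ by a factor exponential in $\Lambda$. Each set differs in fewer than $j_0$ points from at most $(2t+1)^{j_0}$ others. We can therefore greedily choose a nonrandom family of $\lfloor e^\Lambda/\Lambda\rfloor$ label sets, any two of which differ in at least $j_0$ points.

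**Their sums cover a polynomially small volume.** For $F$ in this family, the probability that $s_F$ is within $2\varrho$ of another $s_{F'}$ is $O(\varrho^qe^\Lambda/\Lambda)=o(1)$. Since $Eh=0$, we have $E|s_F|^2=O(\Lambda)$, and so $P(|s_F|>\Lambda^{0.6})=o(1)$.

With probability tending to 1, half of the balls of radius $\varrho$ about the $s_F$ are thus disjoint and centered within $\Lambda^{0.6}$ of the origin. Their union has volume of order $1/\Lambda$. For any fixed $r_0>0$, it then meets some ball of radius $r_0$, at distance $O(\Lambda^{0.6})$ from $y$, in volume at least $\Lambda^{-q-1}$.

**Amplification.** We enlarge this set by random translations, in the spirit of Erdős and Rényi (1965). Let $X$ be the signed sum of $j_0$ reserved points from each side. It is the difference of two i.i.d. vectors with bounded density, so its density is continuous and positive at 0. Choose $r_0$ and $c_0>0$ so that this density is at least $c_0$ on $\{|x|\le3r_0\}$. Let $M=\lfloor\Lambda^{0.3}\rfloor$.

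Suppose that a set $A$ of volume $w$ lies in a ball of radius $r_0$. Let $\mathcal B$ be a ball of the same radius whose center is at most $r_0$ from the center of the first. One *round* uses $M$ fresh copies of $X$ to replace $A$ by
$$A'=\mathcal B\cap\bigcup_{i=1}^M(A+X_i).$$
Each point of $\mathcal B$ is missed with probability at most $e^{-c_0Mw}$. Changing one $X_i$ changes ${\rm vol}(A')$ by at most $w$, so its variance is at most $Mw^2$ by the Efron–Stein inequality. Two consequences follow.

- If $w\le1/M$, then ${\rm vol}(A')\ge\sqrt M\,w$ with probability $1-O(1/M)$, by Chebyshev's inequality.
- If $w\ge M^{-1/2}$, then $A'$ contains half of $\mathcal B$, and any prescribed point of $\mathcal B$, with probability $1-O(e^{-c_0\sqrt M})$.

Pass to subsets whose volumes are powers of $M^{-1/2}$. A bounded number of rounds of the first kind raises the volume from $\Lambda^{-q-1}$ to $M^{-1/2}$. Then $O(\Lambda^{0.6})$ rounds of the second kind move the ball to $y$ and cover $y$. The total failure probability is $o(1)$, and only $O(\Lambda^{0.9})$ reserved points are used.

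Every covered point is within $\varrho$ of $s_F$ for a balanced $F$ consisting of one member of the family and some reserved points. The cost of this $F$ satisfies the stated bound. ∎

*Proof of Theorem 3.* Use the coordinates of Section A.4, and put
$$\Lambda=\frac q2\log\frac1{\eta_N},\qquad t_*=\frac{3\Lambda^2}{2\pi^2}.$$
Since $c_N\sim p\eta_N$, the first claim is that $n^2G_N=(1+o_P(1))c_Nt_*$.

Apply Proposition 1 with $U_N=2t_*$, which is $o(\sqrt n)$ by assumption. By (7), the window intensity is $\{1+O_P(n^{-1/2})\}\,du\,d\omega$. Replacing it by $du\,d\omega$ costs $o(1)$ in total variation.

We may thus assume that $k=q$, that $z$ is uniform, and that the pairs $(u,\omega)$ in the window come from the process of Lemma 3. The weights, this process and $(v,\tau,b)$ are independent. By (5), the $q\times q$ matrix $\Gamma_h$ with columns $h(\omega_j)-h(\omega_0)$ satisfies $1/|\det\Gamma_h|=O_P(1)$.

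Consider subdata $S$ that takes the values $\delta$ on $J$ and otherwise differs from $\xi^*$ on a set $F$ of window points. Put
$$e(\delta,F)=\sum_j(\delta_j-z_j)h(\omega_j)-s_F .$$
There are $O_P(U_N)$ boundary and window points, and all of them have $t=O_P(n^{-1/2})$. Setting their $t$ to 0 changes $n$ times the difference between the information matrices of $S$ and $\xi^*$ by $o_P(\eta_N)$. Both matrices tend to ${\rm diag}(1,I/p)$, where the Hessian of $-\log\det$ is positive definite. Hence (2) gives, for a constant $C_1$ and with probability tending to 1, simultaneously for all such $S$,
$$n^2\{\Phi(S)-\Phi(\xi^*)\}=c_N\,{\rm cost}(F)+\mathcal R,\qquad \max\{0,\ |e|^2/C_1-\eta_N\}\le\mathcal R\le C_1|e|^2+\eta_N . \tag{8}$$

**Upper bound.** Take $\delta=\delta^*$, and apply Lemma 3 with $\varrho=\sqrt{\eta_N}$ and $y=\sum_j(\delta_j^*-z_j)h(\omega_j)$. For small $\epsilon$, the resulting $F$ has cost below $U_N$, so it lies in the window. By (8), and since $\epsilon$ is arbitrary,
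$$n^2G_N\le(1+o_P(1))\,c_Nt_* . \tag{9}$$

**Lower bound.** By (2) and (9), optimal subdata differs from $\xi^*$ only on $J$ and in the window. By (8), it has $|e|^2=O(\eta_Nt_*)$.

A pair $(\delta,F)$ determines $\ell$, and $e(\delta,F)$ is then a constant minus $\Gamma_h(z_1,\dots,z_q)^T$. Given everything except $z$, the pair satisfies the bound on $|e|$ with probability
$$O\big((\eta_Nt_*)^{q/2}\big)/|\det\Gamma_h|=e^{-(1+o_P(1))\Lambda}.$$
There are at most $2^{q+1}$ choices of $\delta$. A union bound therefore gives the following statement.

(∗) *Fix $\epsilon>0$. With probability tending to 1, no optimal subdata has its set $F$ in a given family that is determined by the $u$'s and has at most $e^{(1-\epsilon)\Lambda}$ members.*

Let $\beta=\pi^2/(3\Lambda)$ and
$$\mathcal L(\lambda)=2\int_0^\infty\log(1+e^{\lambda-u})\,du,\qquad\text{so that}\qquad \mathcal L(0)=\frac{\pi^2}6,\quad \mathcal L'(0)=2\log2 .$$
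Over the whole Poisson process, $\sum\log(1+e^{\lambda-\beta|u|})$ has mean $\mathcal L(\lambda)/\beta$ and variance $O(1/\beta)$. Its exponential is $\sum_Fe^{\lambda|F|-\beta\,{\rm cost}(F)}$. Also, $\beta t_*=\pi^2/(6\beta)$. Thus, for fixed $\theta$, $\lambda$ and $x$,
$$\beta\log\#\{F:\ {\rm cost}(F)\le\theta t_*,\ \lambda(\beta|F|-x)\ge0\}\le\frac{\theta\pi^2}6-\lambda x+\mathcal L(\lambda)+o_P(1). \tag{10}$$
Statement (∗) applies whenever the constant on the right is less than $\beta\Lambda=\pi^2/3$.

With $\lambda=0$ and any $\theta<1$, it shows that optimal subdata has ${\rm cost}(F)\ge(1-o_P(1))t_*$. Together with (8) and (9), this proves the formula for $G_N$.

**The number of exchanged points.** Let $x\ne2\log2$, and choose a small $\lambda$ with the sign of $x-2\log2$. Then $\mathcal L(\lambda)-\lambda x<\pi^2/6$, so (∗) applies to (10) for some $\theta>1$. By (9), optimal subdata has cost at most $\theta t_*$ with probability tending to 1. Hence $\beta|F|\to2\log2$ in probability, and
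$$|S^*\setminus S_{\rm opt}|=\frac{|F|}2+O(1)=(1+o_P(1))\,\frac{3\Lambda\log2}{\pi^2}.$$

Finally, $n^2G_N\to0$ in probability, while $n^2W_N$ converges in distribution to $W$, which is almost surely positive because $k=q$. Since ${\rm Eff}(S^*)=\exp\{-(W_N-G_N)/(p+1)\}$, the remaining statements follow. ∎
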